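# Convexity-Preserving Regularizers for Logistic and Robust Data Fidelity: Minkowski Summands and the Limits of Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convexity-preserving (CP) regularizers reduce the bias of convex regularization by spending the curvature of the data fidelity term. The known overall-convexity conditions need uniform curvature, which the logistic and Huber losses lack. We determine what partially smoothed difference-of-convex (pSDC) regularizers can achieve for such losses, over all smoothing functions.

For a polyhedral kernel and Lipschitz losses with positive second derivative, a bounded CP regularizer exists if and only if every edge of the kernel's dual polytope is parallel to a measurement vector. For the $l_1$ kernel and subexponentially many Gaussian measurements, an overall-convex model cancels on average at most a fraction $(1+o(1))/\sqrt{k}$ of the shrinkage on a $k$-sparse signal. This bound is attained. It holds for the Huber loss with every finite threshold, although for least squares the fraction can be one. Finally, for $m$ measurements, Huber threshold $\delta$ and sparsity proportional to the dimension $n$, we locate the largest amplitude constraint that restores debiasing. Its radius is of order $m\delta/n$, up to a logarithmic factor.

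**Index Terms**—convexity-preserving regularizers, nonconvexly regularized convex models, robust regression, logistic regression, Minkowski summands

## I. Introduction

A standard way to estimate a sparse signal is to minimize

$$J(x):=F(x)+\lambda\Psi(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $F$ measures data fidelity, $\lambda>0$, and $\Psi$ promotes sparsity. The $l_1$-norm keeps (1) convex but shrinks large coefficients. Bounded penalties such as the minimax concave penalty (MCP) [1] avoid this shrinkage, usually at the cost of convexity.

Convexity-preserving (CP) regularizers [2]–[4] seek both advantages. Zhang and Yamada [5] unified them as partially smoothed difference-of-convex (pSDC) regularizers,

$$\Psi(x)=\psi(x)-H(x),\qquad H(x)=(\psi_2\,\square\,\phi)(Mx).\tag{2}$$

Here $\psi,\psi_2$ are convex kernels, $\phi$ is a smoothing function, $M$ is a matrix, and $\square$ denotes infimal convolution. Their framework admits any convex $F$, but it leaves three points open.

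1. Its overall-convexity condition allows no debiasing for the unconstrained logistic and Huber models (Remark 1 below).
2. That condition is not necessary [5, Example 3], so a better smoothing function might succeed where the condition fails.
3. The Poisson experiment in [5] obtains curvature from an upper bound on the signal. It is unclear whether such a bound is essential, and how loose it may be.

We therefore ask: *how much bias can an overall-convex pSDC model remove when the data fidelity term grows only linearly?* Our contributions are as follows.

1. We characterize when the bias can be removed completely. The criterion compares the edges of a polytope with the measurement vectors. It yields CP regularizers for fidelity terms that are not strongly convex in any direction.
2. For Gaussian measurements, we find the largest average fraction of the $l_1$ shrinkage that can be cancelled. It is $(1+o(1))/\sqrt k$ on $k$-sparse signals. We also show that the bias persists in the estimator.
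3. For the Huber loss, we prove that the obstruction survives an amplitude constraint of radius $R\gg m\delta/k$. When $k$ is proportional to $n$, this radius is optimal up to a logarithmic factor.

Section II gives the setting and reviews earlier work. Sections III, IV and V present the three contributions, and Section VI concludes. Longer proofs are in the appendices.

## II. Preliminaries

### A. Mathematical Preliminaries

We write $e_j$ for the standard basis vectors, $x_S$ for the restriction of $x$ to an index set $S$, and $\mathbb R^S$ for the vectors supported on $S$. The letters $L,c$ denote positive absolute constants.

The support function of a compact convex set $K$ is $\sigma_K(x):=\max_{u\in K}\langle u,x\rangle$. A compact convex set $P$ is a *Minkowski summand* of $Z$ if $Z=P+Q$ for some compact convex $Q$. This is equivalent to convexity of $\sigma_Z-\sigma_P$.

For a convex, differentiable and Lipschitz $f:\mathbb R^n\to\mathbb R$, let $P_f$ be the closed convex hull of $\nabla f(\mathbb R^n)$. The gradient inequality gives

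$$\sigma_{P_f}(d)=\sup_x\,\langle\nabla f(x),d\rangle=\lim_{t\to\infty}f(td)/t.\tag{3}$$

The following assumptions hold throughout, unless stated otherwise.

**Assumption 1.** $F(x)=\sum_{i=1}^m\xi_i(a_i^Tx)$. The vectors $a_i\neq0$ are the rows of $A\in\mathbb R^{m\times n}$, and each $\xi_i:\mathbb R\to\mathbb R$ is convex, differentiable and Lipschitz.

This covers the logistic, pseudo-Huber and log-cosh losses. It also covers the *Huber fidelity* $\xi_i(t)=\ell_\delta(t-y_i)$, where $\ell_\delta(t)=t^2/2$ for $|t|\le\delta$ and $\ell_\delta(t)=\delta|t|-\delta^2/2$ otherwise. By (3), $Z:=P_F$ is a zonotope: for some $z_0\in\mathbb R^n$,

$$\sigma_Z(x)=\langle z_0,x\rangle+\sum_{i=1}^m w_i|a_i^Tx|,\qquad w_i:=\frac{\xi_i'(+\infty)-\xi_i'(-\infty)}2.\tag{4}$$

**Assumption 2.** $\Psi=\psi-H$ is bounded below, $\psi=\sigma_K$ for a polytope $K$, and $H$ is convex with Lipschitz gradient.

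For $\psi=\|\cdot\|_1$ we have $K=[-1,1]^n$. The function $H$ may depend on $A$, on $\lambda$ and on the data. By [5, Prop. 1], Assumption 2 holds for every pSDC regularizer that has minuend $\psi$ and is bounded below. The next lemma gives the converse.

**Lemma 1.** Let $H$ be convex with Lipschitz gradient.

1. $\psi-H$ is bounded below if and only if $\nabla H(\mathbb R^n)\subset K$. In that case $H=\psi\,\square\,H$, so $\psi-H$ has the form (2).
2. $J$ is convex on a convex set $C$ if and only if $F-\lambda H$ is convex on $C$.

*Proof.* 1) If $H\le\psi+\text{const}$, divide $t\langle\nabla H(x),d\rangle\le H(x+td)-H(x)$ by $t$ and let $t\to\infty$. This gives $\langle\nabla H(x),d\rangle\le\psi(d)$ for all $d$. Conversely, $\nabla H(\mathbb R^n)\subset K$ gives $H(x)\le\psi(z)+H(x-z)$, with equality at $z=0$. The choice $z=x$ shows that $\psi-H$ is bounded below.

2\) Suppose that $J$ is convex on $C$. Every segment in $C$ splits into finitely many pieces on which $\psi$ is affine. The function $F-\lambda H$ is convex on each piece and has a continuous derivative, so it is convex on the segment. The converse is immediate. ∎

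### B. Related Works

*1) CP regularizers.* The generalized minimax concave (GMC) penalty [2] and its extensions [3], [4] were designed for least squares. Nonquadratic fidelity terms are treated in [5] and by Yata, Kume and Yamada [6]. Both give sufficient conditions based on a curvature lower bound over the feasible set. Liu, Molstad and Chi [7] suggest extending their group GMC method to generalized linear models.

*2) Nonconvex models.* Shen and Gu [8] show that logistic regression with separable weakly convex penalties is nonconvex for rank-deficient designs. Loh [9] analyzes nonconvexly regularized robust regression through local curvature. Our negative results cover nonseparable, data-dependent regularizers and designs of full column rank. We know of no earlier bound on the debiasing available to this class.

*3) Tools.* The description of summands of a polytope through its edges and normal cones is due to Shephard [10] and McMullen [11]. We prove the two special cases that we need. Example 2 uses the Gumbel representation of the logit model [12]. The proof of Theorem 4 uses Gaussian interpolation, which goes back to Slepian [13].

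## III. An Exact Criterion for Complete Debiasing

### A. The Summand Condition

The gradient of $H$ is the force that counteracts shrinkage. Overall-convexity restricts it at every point.

**Theorem 1.** If $J$ is convex on $\mathbb R^n$, then $P_H\subset K$ and $\lambda P_H$ is a Minkowski summand of $Z$.

*Proof.* The inclusion is Lemma 1-1). By Lemma 1-2), $x\mapsto(F-\lambda H)(tx)/t$ is convex for every $t>0$. By (3), its limit as $t\to\infty$ is $\sigma_Z-\lambda\sigma_{P_H}$. ∎

A regularizer removes the bias completely at large amplitudes if it is bounded, as the MCP is, or at least grows more slowly than a norm.

**Theorem 2.** Fix $F$ and $K$, and consider the following statements.

- (a) There exist $\lambda>0$ and $H$ such that $J$ is convex and $\Psi$ is bounded.
- (b) There exist $\lambda>0$ and $H$ such that $J$ is convex and $\Psi(x)=o(\|x\|_2)$ as $\|x\|_2\to\infty$.
- (c) Every edge of $K$ is parallel to a row of $A$.

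Then the following holds.

1. (a) implies (b), and (b) implies (c).
2. If every $\xi_i$ has a continuous positive second derivative, the three statements are equivalent.
3. Suppose that $F(x)=\mathbb E\,\sigma_Z(x+\gamma)+\text{const}$, where the random vector $\gamma$ has a finite mean and a smooth density with integrable gradient. Then (a) holds with a prescribed $\lambda$ if and only if $\lambda K$ is a Minkowski summand of $Z$.

*Proof.* See Appendix B. ∎

The proof of part 1 applies to every continuously differentiable $H$, convex or not.

### B. Concrete Examples

**Example 1 (Sparsity and total variation).** The edges of $[-1,1]^n$ are parallel to the $e_j$. Complete debiasing of the $l_1$-norm therefore requires a direct measurement of every coefficient. For one-dimensional total variation, the edges are parallel to $e_{j+1}-e_j$. Complete debiasing is therefore impossible in robust denoising, where $A=I_n$.

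**Example 2 (Pairwise comparisons).** Suppose that items $i$ and $j$ are compared $N_{ij}\ge1$ times, and let $b$ count the wins. The Bradley–Terry fidelity is

$$F(x)=\sum_{i<j}N_{ij}\log(e^{x_i}+e^{x_j})-\langle b,x\rangle .$$

It is a sum of logistic losses with rows $e_i-e_j$. For independent standard Gumbel variables, $\mathbb E\max(x_i+\gamma_i,x_j+\gamma_j)=\log(e^{x_i}+e^{x_j})+\text{const}$, so Theorem 2-3) applies.

The base polytope of a submodular function has edges parallel to the vectors $e_i-e_j$ [14]. Hence every Lovász extension has a bounded CP version for this fidelity. This includes total variation on graphs and hypergraphs.

For instance, let $n\ge3$ and $\psi(x)=\max_ix_i-\min_ix_i$. At a generic point of $\{x_i=x_j\}$, the gradient of $\sigma_Z$ jumps by $N_{ij}(e_i-e_j)$. That of $\psi$ jumps by $e_i-e_j$ if the pair is largest or smallest, and does not jump otherwise. The admissible weights are thus exactly $0<\lambda\le\min_{i<j}N_{ij}$.

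**Remark 1.** Example 2 lies beyond the condition of [5, Thm. 1]. For a real-valued $\psi_2$, that condition and the argument of Lemma 1-2) make $F(x_0+\cdot)-\lambda\phi(M\cdot-z)$ convex for all $x_0,z$. Let $x_0=td$ with $t\to\infty$. The second differences of $F$ along this ray tend to zero, so $\phi$ is affine on every line with direction $Md$. Consequently $H$ is affine.

**Remark 2 (Poisson denoising).** The fidelity $F(x)=\sum_j(x_j-y_j\log x_j)$ does not satisfy Assumption 1, but a similar limit applies. Let $\Psi$ be any real-valued regularizer that is invariant under adding constants. Then $J(x+t\mathbf 1)-F(t\mathbf 1)\to\sum_jx_j+\lambda\Psi(x)$ as $t\to\infty$. If $J$ is convex on the positive orthant, $\Psi$ must therefore be convex. The upper bound in the experiment of [5] cannot be dropped.

## IV. The Limit of Partial Debiasing

From now on $\psi=\|\cdot\|_1$. Fix a support $S$ of size $k$, and regard each sign pattern $s\in\{\pm1\}^S$ as an element of $\mathbb R^S$. We write $\mathbb E_s$ for the average over these patterns.

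At a point $x$ whose signs on $S$ are $s$, the derivative of $\Psi$ in direction $s$ is $k-\langle\nabla H(x),s\rangle$. For the $l_1$-norm it is $k$.

**Definition 1.** The *cancelled fraction* of the pattern $s$ is

$$\beta(s):=\frac1k\sup_{x\in\mathbb R^n}\langle\nabla H(x),s\rangle=\frac{\sigma_{P_H}(s)}k\le1 .$$

An upper bound on $\beta(s)$ holds at all amplitudes, including small ones. For comparison, take least squares and the GMC penalty with steering matrix proportional to $A$. There $\sigma_{P_H}(s)=\min\{\|z\|_1:Az=As\}$, so $\beta(s)=1$ whenever basis pursuit recovers $s$.

**Theorem 3.** Suppose that $J$ is convex on $\mathbb R^n$, that $k\ge3$, and that any three or fewer of the vectors $a_{i,S}$ are linearly independent. Then

$$\mathbb E_s\beta(s)\le\max_i\frac{\mathbb E_s|a_i^Ts|}{\|a_{i,S}\|_1}.$$

If $H$ is even, then every pattern satisfies $\beta(s)\le\max_i|a_i^Ts|/\|a_{i,S}\|_1$.

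*Proof.* See Appendix C. ∎

These bounds depend only on $A$. For Gaussian measurements they take the following form.

**Corollary 1.** Let $A$ have independent standard normal entries, and let $S$ and $s_\star\in\{\pm1\}^S$ be deterministic. Let $m,k\to\infty$ with $\log m=o(k)$. With probability tending to one, the following holds simultaneously for all $\xi_i,\lambda,H$ that make $J$ convex on $\mathbb R^n$.

1. $\mathbb E_s\beta(s)\le(1+o(1))/\sqrt k$.
2. If $H$ is even, then $\beta(s_\star)\le(1+o(1))\sqrt{\pi\log(m)/k}$.
3. Let $H$ be even and let each $\xi_i'$ be $1$-Lipschitz. Let $\hat x$ be a minimizer of $J$ with signs $s_\star$ on $S$, and let $x^o$ minimize $F$ over $\mathbb R^S$. Then
$$\|A(\hat x-x^o)\|_2\ge(1-o(1))\,\lambda\sqrt{k/m}.$$

Moreover, suppose that $\log n=o(m)$, and put $c_A:=\max_j\sum_i|a_{ij}|$. For the Huber fidelity and any $\lambda\le\delta c_A$, the bound in part 1 is attained by $H=F/(\delta c_A)$.

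*Proof.* See Appendix D. ∎

The bound in part 3 equals, to leading order, the bias of the least-squares lasso on the true support when $k=o(m)$. For $\lambda<\delta c_A$, the extremal choice $H\propto F$ gives ordinary $l_1$ regularization with a different weight. In terms of $\mathbb E_s\beta(s)$, no smoothing function improves on this trivial choice to leading order.

The upper bounds do not involve $\delta$. The Huber fidelity may agree with least squares on an arbitrarily large ball, yet its linear tails prevent debiasing inside that ball.

**Remark 3 (Groups and low rank).** The $l_{2,1}$-norm restricts to the $l_1$-norm on the span of $k$ unit vectors from distinct groups. The nuclear norm does the same on the span of the $k$ rank-one terms of a singular value decomposition. A Gaussian design remains Gaussian on such a fixed subspace. Parts 1 and 2 therefore apply to these kernels by restriction, with $k$ the number of active groups or the rank.

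## V. The Critical Radius of an Amplitude Constraint

We now require convexity only on $B_R:=\{x:\|x\|_2\le R\}$. The limit (3) is no longer available, so the argument must change.

At a typical point of norm about $R$, only $O(m\delta/R)$ residuals are expected to lie in the quadratic part of the Huber loss. The range of $\nabla^2H$ lies in the span of the corresponding rows. We show that debiasing fails when their number is small compared with $k$.

**Theorem 4.** Let $A$ have independent standard normal entries, with $m\ge2$. Let $y=Ax_\star+\epsilon$ for deterministic $x_\star$ and $\epsilon$, and let $F$ be the Huber fidelity. Fix $R>0$ and a support $S$ of size $k$.

1. With probability at least $1-1/(mk)$, all $\lambda,H$ that make $J$ convex on $B_R$ satisfy
$$\frac1k\,\mathbb E_s\langle\nabla H(\tau s),s\rangle\le L\sqrt{\frac{m\delta/R+\log(mk)}k}\qquad\text{for all }\ 0\le\tau\le\frac R{36\sqrt k}.\tag{5}$$
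2. Suppose that $\max\{\|x_\star\|_2,\delta\}\le R$, that $|\epsilon_i|\le\delta/2$ for at least half of the indices, and that $m\delta/R\ge Ln\log m$. With probability at least $1-1/m$, the function $F$ is $\mu$-strongly convex on $B_R$, where $\mu=cm(\delta/R)^3$. Then $H=\|\cdot\|_1\,\square\,\frac\mu{2\lambda}\|\cdot\|_2^2$ makes $J$ convex on $B_R$, and the left side of (5) equals one for all $\tau\ge\lambda/\mu$.

*Proof.* See Appendix E. ∎

Suppose that $k$ is proportional to $n$ and $\log m=o(n)$. If $R\gg m\delta/n$, the fraction in (5) vanishes for every weight and every smoothing function. If $R\le cm\delta/(n\log m)$, then under the hypotheses of part 2 it reaches one, within the same amplitude range, for small $\lambda$. Part 1 applies to every constraint set that contains $B_R$, including boxes.

## VI. Conclusion

For linearly growing losses, complete debiasing by a pSDC regularizer requires the measurements to match the edges of the kernel's dual polytope. With Gaussian measurements, almost all of the $l_1$ shrinkage remains. For the Huber loss, an amplitude constraint helps only when it is sufficiently tight.

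These results have two limits. For $k\ll n$, Theorem 4 leaves the radii between $m\delta/(n\log m)$ and $m\delta/k$ undecided. Also, Theorems 3 and 4 use the convexity of $H$ and the absence of curvature in the minuend. Constructions that give up either property are not excluded.

## Appendix A: Known Facts

**Fact 1 (Concentration [15]).** If $g$ is standard normal and $f$ is $\ell$-Lipschitz, then $\mathbb P\{f(g)>\mathbb Ef(g)+t\}\le e^{-t^2/(2\ell^2)}$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Fact 2 (Gaussian matrices [16, Thm. II.13]).** Let $G$ be an $N\times d$ standard normal matrix with $N\ge d$. Its largest singular value exceeds $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt N-\sqrt d-t$ with probability at most $e^{-t^2/2}$.

**Fact 3 (Anderson [17]).** Among Euclidean balls of a given radius, the one centered at the origin has the largest measure under a centered Gaussian law.

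**Fact 4 (Mean central limit theorem [18]).** For $b\ne0$ and independent uniform signs $s_j$,

$$\Big|\mathbb E_s|b^Ts|-\sqrt{2/\pi}\,\|b\|_2\Big|\le\frac{\sum_j|b_j|^3}{\|b\|_2^2}\le\|b\|_\infty .$$

## Appendix B: Proof of Theorem 2

1\) Clearly (a) implies (b). Under (b), $H(tx)/t\to\psi(x)$, so $\sigma_Z-\lambda\psi$ is convex, as in the proof of Theorem 1.

Suppose that an edge $[v,v']$ of $K$ is parallel to no row. Its normal cone has nonempty interior relative to the hyperplane $(v-v')^\perp$, and this hyperplane differs from every $a_i^\perp$. Hence some $x$ satisfies $\partial\psi(x)=[v,v']$ and $a_i^Tx\ne0$ for all $i$. By (4), $\sigma_Z$ is linear near $x$. Thus $\psi$ is both convex and concave near $x$, which contradicts $\partial\psi(x)=[v,v']$.

2\) Assume (c). All $w_i$ are positive. For each edge write $v-v'=\theta a_i$, and choose $\lambda_0>0$ such that $\lambda_0|\theta|\le2w_i$ for all edges.

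We claim that $\sigma_Z-\lambda_0\psi$ is convex. The normal cones of faces of dimension at least two have codimension at least two. Lines avoiding them are dense, so it suffices to check such a line, with direction $d$. A kink of $\psi$ on this line occurs at a point $x$ where $\partial\psi(x)$ is an edge. There $a_i^Tx=0$, and the slope of $\psi$ increases by $|\theta||a_i^Td|$. By (4), the slope of $\sigma_Z$ increases by at least $2w_i|a_i^Td|$. This proves the claim.

Let $\gamma$ have a smooth, compactly supported density, and put

$$H(x):=\mathbb E\,\psi(x+\gamma),\qquad\bar F(x):=\mathbb E\,\sigma_Z(x+\gamma).\tag{6}$$

Then $H$ is convex, and $\psi-H$ is bounded because $\psi$ is Lipschitz. The gradient of $H$ is Lipschitz, because $\nabla\psi$ is bounded and the density has an integrable gradient. By the claim, $\bar F-\lambda_0H$ is convex.

Up to an affine term, $\bar F(x)=\sum_i\bar\xi_i(a_i^Tx)$ with $\bar\xi_i(t):=w_i\mathbb E|t+a_i^T\gamma|$. Each $\bar\xi_i''$ is bounded and compactly supported. Hence some $\lambda_1>0$ satisfies $\lambda_1\bar\xi_i''\le\xi_i''$ for all $i$. It follows that

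$$F-\lambda_1\lambda_0H=(F-\lambda_1\bar F)+\lambda_1(\bar F-\lambda_0H)$$

is convex, which gives (a).

3\) Necessity was shown in part 1. For sufficiency, define $H$ by (6) with the given $\gamma$. It has the same properties as above, and $F-\lambda H=\mathbb E(\sigma_Z-\lambda\psi)(\cdot+\gamma)+\text{const}$ is convex. ∎

## Appendix C: Proof of Theorem 3

Put $b_i:=a_{i,S}$, and let $h$ be the restriction of $\sigma_{P_H}$ to $\mathbb R^S$. The hyperplanes $b_i^\perp$ divide $\mathbb R^S$ into chambers. By Theorem 1 and (4), $h$ is both convex and concave on each chamber, and hence linear there. When we cross a wall contained in $b_i^\perp$ in the direction of $b_i$, its gradient jumps by $2tb_i$ for some $t\ge0$.

We show that $t$ depends only on $i$. Take two adjacent walls in $b_i^\perp$, with coefficients $t$ and $t'$, separated by $b_j^\perp$. By the independence assumption, their common boundary contains a point that lies on no third hyperplane. Exactly four chambers meet there, and the four gradient jumps around this point sum to zero. Thus $(t-t')b_i$ is a multiple of $b_j$, so $t=t'$. Any two walls in $b_i^\perp$ are joined by a chain of adjacent walls, so they all have the same coefficient $t_i$.

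The function $h(x)-\sum_it_i|b_i^Tx|$ has no gradient jumps. Hence, for some $u$,

$$h(x)=\langle u,x\rangle+\sum_it_i|b_i^Tx|.\tag{7}$$

Since $P_H\subset[-1,1]^n$, we have $h(e_j)+h(-e_j)\le2$. Summing over $j\in S$ gives

$$\sum_it_i\|b_i\|_1\le k.\tag{8}$$

By (7), $k\,\mathbb E_s\beta(s)=\sum_it_i\mathbb E_s|b_i^Ts|$, and (8) yields the first bound. If $H$ is even, then $u=0$ and $k\beta(s)=\sum_it_i|b_i^Ts|$, so (8) yields the second. ∎

## Appendix D: Proof of Corollary 1

The independence assumption of Theorem 3 holds almost surely. By Fact 1 and a union bound, the following holds uniformly in $i$ with probability tending to one:

$$\|b_i\|_2=(1+o(1))\sqrt k,\qquad\|b_i\|_1=(1+o(1))\sqrt{2/\pi}\,k,$$

$$\|b_i\|_\infty=o(\sqrt k),\qquad|b_i^Ts_\star|\le(1+o(1))\sqrt{2k\log m}.$$

Fact 4 then gives $\mathbb E_s|b_i^Ts|=(1+o(1))\sqrt{2k/\pi}$. Parts 1 and 2 follow from Theorem 3.

For part 3, optimality in direction $s_\star$ gives $\langle\nabla F(x^o),s_\star\rangle=0$ and

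$$-\langle\nabla F(\hat x),s_\star\rangle=\lambda\big(k-\langle\nabla H(\hat x),s_\star\rangle\big)\ge\lambda k(1-\beta(s_\star)).$$

Since each $\xi_i'$ is $1$-Lipschitz,

$$\langle\nabla F(x^o)-\nabla F(\hat x),s_\star\rangle\le\|A(\hat x-x^o)\|_2\,\|As_\star\|_2 .$$

The claim follows from part 2 and $\|As_\star\|_2=(1+o(1))\sqrt{mk}$.

Finally, let $F$ be the Huber fidelity and $H=F/(\delta c_A)$. Then $\|\nabla H\|_\infty\le1$, so Assumption 2 holds, and $F-\lambda H$ is convex for $\lambda\le\delta c_A$. Here $\beta(s)=\|As\|_1/(kc_A)$. When $\log n=o(m)$, Fact 1 gives $c_A=(1+o(1))m\sqrt{2/\pi}$ with probability tending to one. Hence $\mathbb E_s\beta(s)=(1+o(1))/\sqrt k$. ∎

## Appendix E: Proof of Theorem 4

1\) Define

$$r:=\lceil120(m\delta/R+\log(mk))\rceil,\qquad p:=256r,\qquad\delta':=\frac{rR}{120m}\ge\delta .$$

We bound the left side of (5) by $17\sqrt{p/k}$. It never exceeds one, so we may assume $p\le k$. Fix $T\subset S$ with $|T|=p$, and put $\kappa:=9k/p$ and $\nu:=R/(18\sqrt k)$.

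Work in $\mathbb R^S$, with $b_i:=a_{i,S}$ and $h:=H|_{\mathbb R^S}-H(0)$. Then $\|\nabla h\|_\infty\le1$. Let $\Delta$ and $\Delta_T$ be the Laplacians in the coordinates $S$ and $T$, and let $\Pi_T$ be the projection onto $\mathbb R^T$.

*Step 1: A pointwise inequality.* Call $I\subset\{1,\dots,m\}$ *spread* if $\|v\|_2^2\le\kappa\|v_T\|_2^2$ for all $v\in\operatorname{span}\{b_i:i\in I\}$. Subsets of a spread set are spread. Put $I_\theta(x):=\{i:|a_i^Tx-y_i|\le\theta\}$ and

$$D:=\{x:\|x\|_2\ge R\text{ or }I_{\delta'}(x)\text{ is not spread}\},$$

$$D':=\{x:\|x\|_2>R/2\text{ or }I_{2\delta'}(x)\text{ is not spread}\}.$$

By Lemma 1-2), almost every $x$ with $\|x\|_2<R$ satisfies

$$0\preceq\lambda\nabla^2h(x)\preceq\sum_{i\in I_\delta(x)}b_ib_i^T .$$

Every eigenvector of $\nabla^2h(x)$ with a positive eigenvalue therefore lies in the span of these $b_i$. Summing over the eigenvectors gives

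$$\Delta h\le\kappa\,\Delta_Th\quad\text{almost everywhere outside }D.\tag{9}$$

*Step 2: The exceptional set is small.* For $0\le t\le1$, let $X_t$ be a centered Gaussian vector in $\mathbb R^S$, independent of $A$, with covariance

$$\Sigma_t:=\nu^2\big[(1-t)I_k+(1+t)\kappa\Pi_T\big].$$

Put $q_t:=\mathbb P\{X_t\in D'\mid A\}$. We claim that

$$\mathbb Eq_t\le7\cdot2^{-r}.\tag{10}$$

We have $\operatorname{tr}\Sigma_t\le R^2/16$ and $\|\Sigma_t\|_2\le R^2/(16p)$. Fact 1 gives $\mathbb P\{\|X_t\|_2>R/2\}\le e^{-p/2}$. The coordinates of $X_t$ in $T$ are independent, with a common variance of at least $R^2/(36p)$. Fact 3, and Fact 2 with $d=1$, give $\mathbb P\{\|X_t-x_\star\|_2<R/12\}\le e^{-2r}$.

Now fix $x$ with $\|x-x_\star\|_2\ge R/12$. Put $u:=(x-x_\star)/\|x-x_\star\|_2$, $g:=Au$ and $I:=I_{2\delta'}(x)$. The event $i\in I$ says that $g_i$ lies in a fixed interval of length at most $48\delta'/R$. This length divided by $\sqrt{2\pi}$ is at most $r/(6m)$. Hence

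$$\mathbb P\{|I|>r\}\le\binom mr\Big(\frac r{6m}\Big)^r\le2^{-r},\qquad\mathbb Ee^{\|g_I\|_2^2/2}\le\Big(1+\frac r{6m}\Big)^m\le e^{r/6}.$$

By Markov's inequality, $\mathbb P\{\|g_I\|_2>2\sqrt r\}\le e^{-r}$.

We may realize $A$ as $G+(g-Gu)u^T$, where $G$ is a standard normal matrix independent of $g$. Condition on a value of $g$ with $1\le|I|\le r$ and $\|g_I\|_2\le2\sqrt r$; the empty set is trivially spread. By Fact 2, the following three statements hold except with probability $3e^{-2r}$:

- $\|(Gu)_I\|_2\le3\sqrt r$;
- $\|G_{I,S}\|_2\le\sqrt k+3\sqrt r$;
- the smallest singular value of $G_{I,T}^T$ is at least $\sqrt p-3\sqrt r$.

On the rows $I$, the rank-one term then has norm at most $5\sqrt r$. Since $8\sqrt r=\sqrt p/2\le\sqrt k/2$, every $\alpha\in\mathbb R^I$ satisfies

$$\|A_{I,S}^T\alpha\|_2\le\tfrac32\sqrt k\,\|\alpha\|_2,\qquad\|A_{I,T}^T\alpha\|_2\ge\tfrac12\sqrt p\,\|\alpha\|_2 .$$

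So $I$ is spread. Adding the failure probabilities and using Fubini's theorem proves (10).

Let $A_S$ consist of the columns of $A$ in $S$, and define

$$W:=\int_0^1\Big(\frac k{\sqrt{1-t}}+1+m\|A_S\|_F\Big)\sqrt{q_t}\,dt .$$

The Cauchy–Schwarz inequality and (10) give $\mathbb EW\le11(mk)^{3/2}2^{-r/2}\le1/(mk)$. Thus $W\le1$ with probability at least $1-1/(mk)$. This event does not depend on $H$ or $\lambda$. From now on we fix $A$ in it.

*Step 3: Interpolation.* Put

$$\eta:=\min\{R/2,\ \delta'/\|A_S\|_F\},\qquad\chi(x):=\max\{0,\ 1-\operatorname{dist}(x,D)/\eta\}.$$

If $\|x-x'\|_2<\eta$, then $I_{\delta'}(x')\subset I_{2\delta'}(x)$. Hence $\{\chi>0\}\subset D'$. Also $\chi=1$ on $D$, and $\nabla\chi=0$ almost everywhere on $\{\chi=0\}$. For $t<1$, the heat equation, (9) and the convexity of $h$ give

$$\frac d{dt}\mathbb Eh(X_t)=\frac{\nu^2}2\,\mathbb E[(\kappa\Delta_Th-\Delta h)(X_t)]\ge-\frac{\nu^2}2\,\mathbb E[(\chi\Delta h)(X_t)].$$

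The field $\chi\nabla h$ is bounded and Lipschitz, so Gaussian integration by parts applies. Using $\|\nabla h\|_2\le\sqrt k$ and $\operatorname{tr}\Sigma_t^{-1}\le k/(\nu^2(1-t))$, we obtain

$$\mathbb E[\chi\Delta h]=\mathbb E[\chi\langle\nabla h,\Sigma_t^{-1}X_t\rangle]-\mathbb E\langle\nabla\chi,\nabla h\rangle\le\frac{k\sqrt{q_t}}{\nu\sqrt{1-t}}+\frac{\sqrt k\,q_t}\eta ,$$

with all functions evaluated at $X_t$. Since $r\ge7$, we have $\nu\sqrt k/\eta\le1+m\|A_S\|_F$. Integrating over $t$ and using $h\le\|\cdot\|_1$ gives

$$\mathbb Eh(X_0)\le\mathbb E\|X_1\|_1+\frac\nu2W\le\nu\sqrt{18kp}+\frac\nu2\le5\nu\sqrt{kp}.\tag{11}$$

*Step 4: Return to sign patterns.* Let $f(\tau):=\mathbb E_sh(\tau s)$. This function is convex and even with $f(0)=0$, so $f\ge0$. Let $\zeta$ be standard normal in $\mathbb R^S$. Jensen's inequality, applied to the magnitudes $|\zeta_j|$ and then to $\Sigma_0\succeq\nu^2I_k$, gives

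$$f(\sqrt{2/\pi}\,\nu)\le\mathbb Eh(\nu\zeta)\le\mathbb Eh(X_0).$$

For $0\le\tau\le\nu/2$, convexity and (11) yield

$$\mathbb E_s\langle\nabla H(\tau s),s\rangle=f'(\tau)\le\frac{f(\sqrt{2/\pi}\,\nu)}{(\sqrt{2/\pi}-1/2)\nu}\le17\sqrt{kp}.$$

This proves (5).

2\) Put $\rho:=\delta/R\le1$. For large $L$, the hypotheses give $n\le m$ and $1/\rho\le m$. Fix $d$ with $\|d\|_2\le2R$ and a unit vector $v$. Then

$$\mathbb P\{|a_i^Td|\le\delta/4,\ |a_i^Tv|\ge\rho/24\}\ge\rho/12-\rho/24=\rho/24 .$$

By Fact 1, this event occurs for at least $m\rho/96$ indices with $|\epsilon_i|\le\delta/2$, except with probability $e^{-m\rho/384}$. Also $\max_i\|a_i\|_2\le3\sqrt m$, except with probability $me^{-2m}$.

Take a net for $d$ with resolution $\delta/(24\sqrt m)$, and a net for $v$ with resolution $\rho/(144\sqrt m)$. They contain $e^{O(n\log m)}$ pairs. Since $m\rho\ge Ln\log m$, a union bound gives the following with probability at least $1-1/m$. For all $d$ and $v$ as above, at least $m\rho/96$ indices satisfy

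$$|a_i^Td-\epsilon_i|\le7\delta/8,\qquad|a_i^Tv|\ge\rho/48 .$$

Apply this with $d=x-x_\star$ for $x\in B_R$. These indices lie in the quadratic part of the loss, so $F$ is $\mu$-strongly convex on $B_R$ with $\mu=m\rho^3/(96\cdot48^2)$.

The stated $H$ is separable, and $\partial_jH(x)$ is $\mu x_j/\lambda$ clipped to $[-1,1]$. Hence $F-\lambda H$ is convex on $B_R$, and $\nabla H(\tau s)=s$ for $\tau\ge\lambda/\mu$. ∎
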